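\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large\bf A Sharp Threshold for Lookahead Search\\ in Random Games with Many Players}\\[.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}{\small
{\bf Abstract.}
Mirrokni, Thain and Vetta asked which games reward additional foresight. We study this
question in random games. Here $n$ players move in turn down an infinite $b$-ary tree.
Each edge pays each player an independent amount, drawn from a law with a bounded density
and finite moments, and payoffs are discounted by $\delta<1$. The outcome is governed by
one explicit number $\kappa$, the probability that a plan survives a change in its distant
future. Let $n$ be sufficiently large in terms of $b$, $\delta$ and the payoff law.\\
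(i) If $\kappa>\frac12$, the regret of $k$-lookahead search is exponentially small in
$\min(k,n)$. For bounded payoffs, the search converges almost surely to a subgame perfect
equilibrium as $k\to\infty$.\\
(ii) If $\kappa<\frac12$, \emph{no} rule that chooses moves from the payoffs still ahead
is approximately rational at every position. This covers every search depth, evaluation
function and pruning method, and it covers randomised rules.\\
(iii) For Gaussian payoffs the threshold is a critical discount factor, about $0.67$ on
the binary tree. With $n\ge k$ players, deep search attains the social value of backward
induction below the threshold and falls short of it above. For $\delta$ near $1$ it is far
worse than myopic play.\\
The impossibility in (ii) also occurs with only two players, for uniform payoffs, large
$b$ and $\delta=b^{-1/2}$.}
\end{quote}

\section{Introduction}

A player who cannot solve a game can still solve its next few moves. She builds a search
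tree of depth $k$, applies backward induction to it, and plays the first move of the
resulting plan. Mirrokni, Thain and Vetta \cite{MTV} began the study of the outcomes that
arise when every player does this. They present the method as a bridge between best
response dynamics ($k=1$) and Zermelo's algorithm (the entire game tree). Foresight helps
in some of their examples and hurts in others, and they ask which features of a game are
responsible.

They also point out a peculiarity of the method. A player who searches $k$ moves ahead
credits her successor with a search of depth $k-1$, whereas the successor really uses depth
$k$. So plans are made on mistaken premises. One expects the mistake to fade as $k$ grows,
particularly when the distant future is discounted.

We determine when it does fade, for games with many players and independent random
payoffs. There is a sharp threshold. On one side, deep lookahead is nearly rational. On the
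other it is not, and no refinement of the search can repair it. Approximately rational play
would then have to depend on payoffs that can no longer be reached.

\subsection{{\sc Lookahead Search in Random Games: The Model.}}\ \\
Positions are the nodes of an infinite rooted tree in which every node has $b\ge2$
children. Let $|v|$ be the level of $v$. Player $i(v)=|v|\bmod n$ moves at $v$. An edge
lies \emph{$j$ below} $v$ if its lower end is a descendant of $v$ at distance $j$.

Each edge $e$ gives each player $i$ a payoff $\xi^i(e)$. The payoffs are independent with a
common law $\nu$. Throughout, $\nu$ has a density bounded by some $K$ and has finite
moments of all orders. We use the path model of \cite{MTV}, with a discount factor
$\delta\in(0,1)$. Thus the mover at $v$ gives a finite or infinite path $(e_1,e_2,\dots)$
descending from $v$ the \emph{score}
\[
\sum_{j}\delta^{j-1}\xi^{i(v)}(e_j).
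\]

Given a \emph{horizon} $H$, backward induction assigns to each node $v$ with $|v|\le H$ a
\emph{plan} $P_H(v)$, which is a path from $v$ to level $H$. The plan is empty if $|v|=H$.
Otherwise, the mover scores each child $c$ by the edge $vc$ followed by $P_H(c)$. The best
child is her \emph{decision} $D_H(v)$, and the corresponding path is $P_H(v)$. Ties have
probability zero. Under \emph{$k$-lookahead}, the move at $v$ is $D_{|v|+k}(v)$.

\subsection{{\sc Forward-Looking Rules: The Practicalities.}}\ \\
Real implementations of lookahead vary a great deal. They grow the search tree adaptively,
they estimate the values of leaves, and different players search to different depths. One
definition captures all of these.

\noindent$\bullet$ {\bf Rules.} A \emph{forward-looking rule} $\sigma$, or \emph{rule} for
short, specifies for each node $v$ a probability distribution $\sigma_v$ on its children.
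We require only that $\sigma_v$ be a measurable function of the players' payoffs on the
edges below $v$. The function may differ from node to node, and it may inspect the whole
infinite subtree. Moves at different nodes are sampled independently. The rule is
\emph{pure} if each $\sigma_v$ is a point mass.

\noindent$\bullet$ {\bf Regret.} Let $Q^\sigma_v(c)$ be the expected score, given the
payoffs, of moving from $v$ to $c$ when $\sigma$ is followed afterwards. The \emph{regret}
of $\sigma$ at $v$ is
\[
\E\Big[\max_c Q^\sigma_v(c)-\sum_c\sigma_v(c)\,Q^\sigma_v(c)\Big].
\]
This is the average gain available to a mover who knows how play will really continue. By
symmetry, $k$-lookahead has the same regret at every node.

\noindent$\bullet$ {\bf Social Value.} The social value of a move is the sum of the $n$
payoffs on its edge. As for the lookahead dynamics of \cite{MTV}, we measure its
expectation along the path that is actually played.

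\subsection{{\sc Techniques and Results.}}\ \\
Take $b$ independent copies of the sum $\sum_{j\ge1}\delta^{j-1}\xi_j$, where the $\xi_j$
are independent with law $\nu$. Select the largest copy, keep its first $j$ terms, and
resample the others. Let $g_j$ be the probability that it is still the largest. Define
\[
\kappa=\prod_{j\ge1}g_j .
\]
The threshold is at $\kappa=\frac12$, for every $b$, $\delta$ and $\nu$, provided that $n$
is sufficiently large in terms of them.

Here is the reason. Compare two searches that disagree far down the tree, and follow the
disagreement towards the root. Suppose the two plans through some child share $j$ edges.
Then two things can happen at the parent. Both searches may select that child, and the
disagreement is now one edge further away. Alternatively, exactly one search selects it,
and there is a new disagreement on the very first edge. Summed over the $b$ children, these
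events have weights $g_j$ and $2(1-g_j)$; the factor $2$ appears because either search may
be the one. So, whilst they are rare, disagreements reproduce like a branching process with
mean offspring $2(1-\kappa)$.

In Section~\ref{sec:below} we treat $\kappa>\frac12$. The regret of $k$-lookahead is then
exponentially small in $\min(k,n)$. For bounded payoffs it is exponentially small in $k$,
and the decisions converge to a subgame perfect equilibrium (Theorem~\ref{thm:below}).

In Section~\ref{sec:above} we treat $\kappa<\frac12$ and prove our main result
(Theorem~\ref{thm:above}). There is an $\varepsilon>0$ such that every forward-looking rule
has regret at least $\varepsilon$ at some node. For $k$-lookahead this holds at every node
and for every $k$. The proof runs the rule on two games that agree down to a remote level.
If the regret were small, disagreement would spread from that level all the way to the
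root. This is impossible for a measurable rule. We obtain the same conclusion for every
$n\ge2$ when payoffs are uniform, $b$ is large and $\delta=b^{-1/2}$
(Theorem~\ref{thm:two}).

In Section~\ref{sec:social} we turn to social value, for Gaussian payoffs and $n\ge k$.
Here $\kappa>\frac12$ exactly when $\delta$ is below a critical value $\delta_c(b)$. Below
it, deep search improves on myopic play by a factor tending to
$\sqrt{(1+\delta)/(1-\delta)}$, just as backward induction does. Above it, deep search does
strictly less well than backward induction. As $\delta\to1$ it retains only a
$\Theta(\sqrt{1-\delta})$ fraction of the myopic value (Theorem~\ref{thm:social}).

We do not treat the boundary case $\kappa=\frac12$. It remains open to locate the threshold
for a given small number of players, or for payoffs that are correlated across players.

\subsection{{\sc Background and Related Work.}}\ \\
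The closest work is \cite{MTV}, whose method and question we adopt. Later analyses of
lookahead in congestion games are due to Bil\`o, Fanelli and Moscardelli \cite{BFM} and to
Groenland and Sch\"afer \cite{GS}. Kroer and Sandholm \cite{KS} consider imperfect
information. Salizzoni et al.\ \cite{SHNK} show that longer horizons need not stabilise
linear-quadratic games. For myopic dynamics in games with independent random payoffs, see
Heinrich et al.\ \cite{H+}.

Nau \cite{Nau} showed that deeper minimax search can give worse decisions, and Mutchler
\cite{Mut} extended this to several players. Those results concern the propagation of
errors made by particular evaluation functions. Our negative result holds for all
evaluation functions, and our positive result shows where it stops. Zero-sum trees with
random edge payoffs are studied by Devroye and Kamoun \cite{DK} and by Angel, Ray and
Spinka \cite{ARS}. Arieli and Babichenko \cite{AB} analyse backward induction for two
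players with random payoffs at the leaves.

The two-copy comparison is borrowed from probability theory. Aldous and Bandyopadhyay
\cite{AlB} use it to test whether a recursion on a random tree is determined by the
randomness in the tree, a property they call endogeny. Warren \cite{War} relates endogeny
to linear stability for finite state spaces, and Martin and Stasi\'nski \cite{MS} study it
for minimax trees. Tracking the spread of disagreements is also the method of Derrida and
Pomeau \cite{DP} for random Boolean networks. What we add is the explicit criterion for
games, and a form of the argument that tolerates approximate, randomised and node-dependent
play.

Finally, Levy \cite{Levy} constructed a discounted game of perfect information, with a
continuum of states, that has no stationary approximate equilibrium.
Theorem~\ref{thm:above} shows that an obstruction of this kind needs no special
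construction. It arises from independent payoffs as soon as $\kappa<\frac12$ and there are
enough players.

\section{The Survival of a Plan}

We begin with some estimates. The letter $C$ denotes constants that may depend on $b$,
$\delta$ and $\nu$. They never depend on $n$, $k$, the horizons, the node or the rule. Set
$\gamma=\delta^{1/4}$.

\subsection{{\sc Tails and Near Ties.}}\ \\
For a node $v$, let
\[
R_m=\sum_{j>m}\delta^{j-1}\max\{|\xi^{i(v)}(e)|: e \text{ lies $j$ below } v\}.
\]
This bounds the part of any score at $v$ that comes after the first $m$ edges. The $j$th
maximum has $L^p$ norm at most $b^{j/p}\|\xi\|_p$. Taking $p$ large gives
\begin{equation}\label{eq:tail}
\|R_m\|_2\le C\gamma^{2m}.
\end{equation}
Let $\mathcal E_m$ be the event that $|\xi^{i(v)}(e)|\le\delta^{-j/2}$ for every $j>m$ and
every $e$ lying $j$ below $v$. Markov's inequality for a high moment gives
$\Prob(\mathcal E_m^c)\le C\gamma^m$. If $\nu$ has bounded support, then
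$\Prob(\mathcal E_m^c)=0$ for all large $m$.

\begin{lemma}\label{lem:tie}
Let $\xi_1,\dots,\xi_b$ be independent with law $\nu$, and independent of
$(Z_1,\dots,Z_b,R)$, where $R\ge0$. With probability at least $1-2b^2K\,\E R$, no two of the
numbers $\xi_c+Z_c$ are within $2R$ of each other. In that case, changing each of them by
at most $R$ does not change the maximiser.
\end{lemma}
\begin{proof}
Condition on everything but $\xi_c$. A given pair involving $c$ is then within $2R$ with
probability at most $4KR$. There are at most $b^2/2$ pairs.
\end{proof}

In our applications, $\xi_c$ is the mover's payoff on the edge from $v$ to its child $c$.

\subsection{{\sc The Ideal Experiment.}}\ \\
Let $\ell=(\ell_1,\dots,\ell_b)\in\{1,2,\dots,\infty\}^b$. Take independent pairs
$(X_c,X'_c)$, for $1\le c\le b$. Each of $X_c$ and $X'_c$ is a sum
$\sum_{j\ge 1}\delta^{j-1}\xi_j$. The two sums share their first $\ell_c$ terms, and their
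other terms are independent. Let $p_c(\ell)$ be the probability that the vectors $X$ and
$X'$ are both maximised at $c$. By symmetry, $g_j=b\,p_1(j,\infty,\dots,\infty)$.

\begin{lemma}\label{lem:ideal}
\begin{enumerate}
\item[(a)] Suppose that an arbitrary set of terms is shared. The probability that both
vectors are maximised at $c$ does not decrease when the set is enlarged.
\item[(b)] If $\ell=(j,\infty,\dots,\infty)$, the two maximisers differ with probability
$2(1-g_j)/b$.
\item[(c)] We have $g_j\ge1/b$ and $1-g_j\le C\delta^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the shared terms, $X$ and $X'$ are independent and identically distributed. So the
probability in (a) is
\[
\E\big[\Prob(X\text{ is maximised at }c\mid\text{shared terms})^2\big].
\]
Jensen's inequality now gives (a), and also $g_j\ge b\cdot b^{-2}$. In (b), the maximisers
differ precisely when exactly one of them is $1$. This has probability $2(1/b-g_j/b)$. It
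requires $\max_{c>1}X_c$ to lie between $X_1$ and $X_1'$. That maximum has density at most
$bK$, and $\E|X_1-X_1'|\le C\delta^j$. This gives (c).
\end{proof}

Write $G_j=g_1\cdots g_j$, with $G_0=1$. The following sum telescopes:
\begin{equation}\label{eq:tele}
\sum_{j\ge0}2G_j(1-g_{j+1})=2(1-\kappa).
\end{equation}

\subsection{{\sc Gaussian Payoffs.}}\label{sec:gauss}\ \\
Let $\nu$ be the standard normal law. Two sums that share $j$ terms have correlation
$1-\delta^{2j}$. Hence $g_j=\Gamma(1-\delta^{2j})$, where $\Gamma(\rho)$ is $b$ times the
probability that two standard normals with correlation $\rho$ both exceed the maximum of
$b-1$ further independent ones.

The derivative in $\rho$ of a bivariate normal orthant probability is the bivariate
density. So $\Gamma$ is continuous and strictly increasing, from $\Gamma(0)=2/(b+1)$ to
$\Gamma(1)=1$. As in Lemma~\ref{lem:ideal}(c), $1-\Gamma(\rho)=O(\sqrt{1-\rho})$, with a
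constant depending only on $b$. Thus $\kappa$ decreases continuously and strictly from $1$
to $0$ as $\delta$ runs over $(0,1)$. We define $\delta_c(b)$ by $\kappa=\frac12$.

For $b=2$, the differences $X_1-X_2$ and $X_1'-X_2$ have correlation $1-\delta^{2j}/2$, and
$g_j$ is the probability that they have the same sign. So $\delta_c(2)$ solves
\[
\prod_{j\ge1}\Big(1-\frac2\pi\arcsin\frac{\delta^j}{2}\Big)=\frac12 .
\]
Numerically, $\delta_c(2)\approx0.67$.

\section{Games in which Lookahead Succeeds}\label{sec:below}

Our main result here is that deep search is nearly rational when $\kappa>\frac12$. We first
show that decisions become insensitive to the horizon.

\begin{lemma}\label{lem:stable}
Suppose $\kappa>\frac12$. There are $n_0$, $C$ and $\lambda<1$ such that, for $n\ge n_0$ and
$|v|<H<H'$,
\[
\Prob\big(D_H(v)\ne D_{H'}(v)\big)\le C\lambda^{\min(H-|v|,\,n)} .
\]
If $\nu$ has bounded support, the bound may be replaced by $C\lambda^{H-|v|}$.
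\end{lemma}
\begin{proof}
We use a potential function. For $\lambda_0\in(\gamma,1)$ and $\theta>0$, set
\[
\varphi(j)=\sum_{t\ge j}\lambda_0^{-(t-j+1)}\,g_{j+1}\cdots g_t\,
\big(2(1-g_{t+1})+\theta\gamma^t\big).
\]
By Lemma~\ref{lem:ideal}(c), $\theta\gamma^j\le\varphi(j)\le C\gamma^j$. By
\eqref{eq:tele}, $\varphi(0)\to2(1-\kappa)<1$ as $\lambda_0\to1$ and $\theta\to0$. Fix
$\lambda_0$ and $\theta$ so that $\varphi(0)\le1$. Separating the term $t=j$ gives
\begin{equation}\label{eq:pot}
g_{j+1}\varphi(j+1)+2(1-g_{j+1})\varphi(0)\le\lambda_0\varphi(j).
\end{equation}

Let $O(v)$ be the number of initial edges common to $P_H(v)$ and $P_{H'}(v)$. Put
$h=H-|v|$ and $m=\min(h,n)$. Condition on all payoffs except those of player $i(v)$ on the
edges at most $m$ below $v$. She does not move again within $n-1$ levels of $v$. So the
conditioning fixes both plans of every child $c$, and hence it fixes $\ell_c=O(c)+1$. It
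also determines whether $\mathcal E_m$ holds. Assume that it does.

Let $Y_c$ and $Y'_c$ be the scores of $c$ at the two horizons. Each consists of $m$
unconditioned terms and a constant of size at most $C\gamma^{2m}$. Replace the constants by
newly sampled terms, shared up to index $\ell_c$. This yields the ideal experiment with
parameter $\ell$. The change is bounded by a variable of mean at most $C\gamma^{2m}$ that
is independent of the first-edge payoffs. By Lemmas~\ref{lem:tie} and \ref{lem:ideal}(a),
the conditional probability that both decisions equal $c$ is at most
\[
g_{\ell_c}/b+C\gamma^{2m}.
\]
In that event $O(v)=\ell_c$.

Next we bound the probability that the decisions differ, in which case $O(v)=0$. Replace
$Y_c$ by $Y'_c$ for one child at a time. Some replacement must change the maximiser. The
same comparison with the ideal experiment, together with Lemma~\ref{lem:ideal}(b), shows
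that replacement $c$ does so with probability at most $2(1-g_{\ell_c})/b+C\gamma^{2m}$.
This probability is also at most $bK\,\E|Y_c-Y_c'|$, since the maximum of the other scores
has density at most $bK$. The two scores share $\ell_c$ terms, so on $\mathcal E_m$ the
second bound is at most $C\gamma^{2\ell_c}$. Since
$\min(\gamma^{2m},\gamma^{2\ell_c})\le\gamma^{m+\ell_c}$, the probability is at most
\[
2(1-g_{\ell_c})/b+C\gamma^{m+\ell_c}.
\]

Combine these two bounds with \eqref{eq:pot} and $\varphi(j)\asymp\gamma^j$. On
$\mathcal E_m$, the conditional expectation of $\varphi(O(v))$ is at most
\[
(\lambda_0+C\gamma^m)\,\frac1b\sum_c\varphi(O(c)).
\]
Choose $n_0$ so that $\lambda:=\lambda_0+C\gamma^{n_0}<1$. Write $a_h=\E\varphi(O(v))$,
which depends on $v$ only through $h$. For $h,n\ge n_0$ we have shown that
\[
a_h\le\lambda a_{h-1}+C\,\Prob(\mathcal E^c_{\min(h,n)}).
\]
As $\lambda>\gamma$, it follows that $a_h\le C(\lambda^h+\gamma^n)$. For bounded support,
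the last term of the recurrence vanishes once $n_0$ is large, and $a_h\le C\lambda^h$.
Finally, $\Prob(O(v)=0)\le a_h/\varphi(0)$.
\end{proof}

Regret can only come from plans that are not carried out. For $1\le m\le k$, let
$\mathcal F_m$ be the event that, from every child $c$ of $v$, the $k$-lookahead play
follows $P_{|v|+k}(c)$ for $m-1$ edges. On $\mathcal F_m$, the true and planned scores of
each child differ by at most $2R_m$, so the mover loses at most $4R_m$. She never loses
more than $2R_0$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:regret}
\text{regret of $k$-lookahead}\ \le\ C\gamma^{2m}+C\,\Prob(\mathcal F_m^c)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:below}
Suppose $\kappa>\frac12$. There are $n_0$, $C$ and $\lambda_1<1$, depending only on $b$,
$\delta$ and $\nu$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] For every $k$, the regret of $k$-lookahead is at most
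$C\lambda_1^{\min(k,n)}$.
\item[(b)] If $\nu$ has bounded support, the regret is at most $C\lambda_1^k$. Moreover,
almost surely, the $k$-lookahead move at each node is constant for large $k$, and these
limiting moves form a subgame perfect equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
The event $\mathcal F_m$ holds if $D_{|v|+k}(w)=D_{|w|+k}(w)$ for every $w$ at distance
$1,\dots,m-1$ below $v$. By Lemma~\ref{lem:stable},
\begin{equation}\label{eq:F}
\Prob(\mathcal F_m^c)\le Cb^m\lambda^{\min(k-m,\,n)} .
\end{equation}
Take $m=\lceil a\min(k,n)\rceil$ in \eqref{eq:regret}, for a small constant $a>0$. This
proves (a). For bounded support, the exponent in \eqref{eq:F} is $k-m$, and we take
$m=\lceil ak\rceil$.

For bounded support we also have $\sum_H\Prob(D_H(v)\ne D_{H+1}(v))<\infty$. By the
Borel--Cantelli lemma, every decision is eventually constant. The plans therefore converge
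edge by edge, and their scores converge too. So each limiting move is a best response to
the limiting moves below it. Payoffs are bounded and discounted, so the one-deviation
principle applies.
\end{proof}

\section{Games in which Every Rule Fails}\label{sec:above}

We now show that no rule is approximately rational when $\kappa<\frac12$. The difficulty is
not a lack of equilibria. For almost every choice of payoffs, a subsequence of the profiles
$D_H$ converges at every node, and its limit is subgame perfect (compare \cite{FL}). The
point is that such a profile cannot be found, even approximately, by looking forward from
each position.

\subsection{{\sc Many Players.}}\ \\
Say that a pure rule $\tau$ \emph{errs} at $v$ if its move $\tau(v)$ does not maximise
$Q^\tau_v$. Our first lemma removes the randomisation.

\begin{lemma}\label{lem:pure}
For every $\beta>0$ there is an $\varepsilon>0$, independent of $n$, with the following
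property. If some rule has regret at most $\varepsilon$ at every node, then some pure rule
errs with probability at most $\beta$ at every node.
\end{lemma}
\begin{proof}
Let $\sigma$ be the given rule, and let $\tau(v)$ maximise $Q_v^\sigma$. Then $\tau$ is a
pure forward-looking rule. The difference $Q_v^\sigma(c)-\xi^{i(v)}(vc)$ depends only on
payoffs below $c$. By Lemma~\ref{lem:tie}, the two largest values of $Q^\sigma_v$ are
within $\sqrt\varepsilon$ with probability at most $C\sqrt\varepsilon$. When they are not,
any move other than $\tau(v)$ loses at least $\sqrt\varepsilon$. Hence
$\E[1-\sigma_v(\tau(v))]\le C\sqrt\varepsilon$.

Fix $m\ge1$. Let $d$ be the smaller of $1$ and $\sum_w(1-\sigma_w(\tau(w)))$, where $w$
runs over the nodes at distance $1,\dots,m-1$ below $v$. Then
$\E d^2\le Cb^m\sqrt\varepsilon$. For every child $c$,
\[
|Q^\sigma_v(c)-Q^\tau_v(c)|\le2R_m+2R_1d .
\]
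The right side is independent of the first-edge payoffs. Its mean is at most
$C(\gamma^{2m}+b^{m/2}\varepsilon^{1/4})$. By Lemma~\ref{lem:tie}, a bound of the same form
holds for the probability that $\tau$ errs at $v$. Choose $m$ large and then $\varepsilon$
small.
\end{proof}

Next we find a level of disagreement that the ideal experiment strictly increases. For
$o\in\{0,1,\dots,\infty\}^b$ and $j\ge1$, define
\[
\Psi_j(o)=\sum_c\mathbf 1\{o_c\ge j-1\}\;p_c(o_1+1,\dots,o_b+1).
\]
To interpret this, run the ideal experiment with $\ell_c=o_c+1$. Let its \emph{output} be
$o_c+1$ if both maximisers equal $c$, and $0$ if they differ. Then $\Psi_j(o)$ is the
probability that the output is at least $j$. By Lemma~\ref{lem:ideal}(a), $\Psi_j$ is
non-decreasing in each coordinate.

\begin{lemma}\label{lem:trap}
Suppose $\kappa<\frac12$. There are $J\ge1$, $\eta\in(0,\frac14]$ and a law $\mu$ on
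$\{0,\dots,J-1,\infty\}$, with $\mu(0)>0$ and $\mu(\infty)\ge\frac34$, such that the
following holds. If $o_1,\dots,o_b$ are independent with law $\mu$, then
\[
\E\Psi_j(o)\le\mu([j,\infty])-\eta\qquad(1\le j\le J).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:tele}, there are $J$ and $\alpha>1$ with
$\sum_{j<J}2\alpha^{-j}G_j(1-g_{j+1})\ge\alpha$. For a small $\theta>0$, set
$\mu(j)=\theta\alpha^{-j}G_j$ for $j<J$, and put the remaining mass at $\infty$.

Count only the outcomes in which exactly one $o_c$ is finite. By Lemma~\ref{lem:ideal}(b),
the output is $0$ with probability at least
\[
\mu(\infty)^{b-1}\sum_{j<J}2\mu(j)(1-g_{j+1})\ \ge\ \mu(\infty)^{b-1}\alpha\,\mu(0).
\]
For $1\le j<J$, the output is $j$ with probability at least
\[
\mu(\infty)^{b-1}\mu(j-1)g_j=\mu(\infty)^{b-1}\alpha\,\mu(j).
\]
Choose $\theta$ so small that $\mu(\infty)\ge\frac34$ and
$\mu(\infty)^{b-1}\ge\alpha^{-1/2}$. Then each $j<J$ is output with probability at least
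$\sqrt\alpha\,\mu(j)$. The lemma follows with
$\eta=\min\{\frac14,(\sqrt\alpha-1)\theta\}$.
\end{proof}

\begin{theorem}\label{thm:above}
Suppose $\kappa<\frac12$. There are $n_0$ and $\varepsilon>0$, depending only on $b$,
$\delta$ and $\nu$, such that for $n\ge n_0$ every forward-looking rule has regret at least
$\varepsilon$ at some node. In particular, $k$-lookahead has regret at least $\varepsilon$
at every node, for every $k$.
\end{theorem}
\begin{proof}
Take $J$, $\eta$ and $\mu$ from Lemma~\ref{lem:trap}. We will choose a large integer $m$
and a small $\beta>0$, and set $n_0=m$. By Lemma~\ref{lem:pure}, it suffices to rule out a
pure rule $\tau$ that errs with probability at most $\beta$ at every node.

Fix a level $L$. Let $\omega$ and $\omega'$ be two copies of the payoffs that are equal on
the edges at most $L$ below the root, and independent elsewhere. Let $O(v)$ be the number
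of initial edges common to the two paths that $\tau$ plays from $v$.

\begin{claim}\label{cl:step}
For suitable $m$ and $\beta$, which do not depend on $L$, $\tau$ or $n\ge m$, every node
$v$ with children $c_1,\dots,c_b$ satisfies
\[
\Prob(O(v)\ge j)\le\E\Psi_j\big(O(c_1),\dots,O(c_b)\big)+\eta\qquad(j\ge1).
\]
Also, $\Prob(\tau(v)=c)\le1/b+\eta$ for each child $c$.
\end{claim}
\begin{proof}
Let $i=i(v)$. Let $A$ be the family of player $i$'s payoffs, in both copies, on the edges
at most $m$ below $v$. The moves of $\tau$ below $v$ might depend on $A$, so we first remove
this dependence.

In each copy, define moves $\tilde\tau$ below $v$ as follows. At distance at least $m$ from
$v$, they are the moves of $\tau$. At distances $m-1,\dots,1$, in that order, they are best
responses to the moves of $\tilde\tau$ further down. The moves of the first kind depend
only on edges more than $m$ below $v$. Those of the second kind are made by players other
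than $i$, because $m\le n$. Therefore the moves $\tilde\tau$ in the two copies are jointly
independent of $A$.

With probability at least $1-2b^m\beta$, the rule $\tau$ errs at no node within distance
$m-1$ below $v$, including $v$, in either copy. In that case $\tilde\tau=\tau$ below $v$,
and $\tau(v)$ is a best response to it.

Now give every edge $e$ an auxiliary independent payoff $\zeta(e)$ with law $\nu$, the same
in both copies. Let $X_c$ be the score in $\omega$ of the edge $vc$ followed by the
$\tilde\tau$-path from $c$, computed with $\xi^i$ on the first $m$ edges and with $\zeta$
afterwards. Define $X'_c$ in the same way from $\omega'$. By \eqref{eq:tail} and
Lemma~\ref{lem:tie}, using $\zeta$ changes either maximiser with probability at most
$C\gamma^{2m}$. So, outside an event of probability
\[
\eta_0=2b^m\beta+C\gamma^{2m},
\]
we have $\tilde\tau=\tau$ below $v$, and the two moves at $v$ are the maximisers of $X$
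and $X'$. Choose $m$ and then $\beta$ so that $\eta_0\le\eta/2$.

Condition on the $\tilde\tau$-paths, and let $\tilde O_c$ be the number of initial edges
common to the two paths from $c$. The scores are built from $A$ and $\zeta$ alone. So the
pairs $(X_c,X'_c)$ are independent, and each score has the law of
$\sum_j\delta^{j-1}\xi_j$. The two scores of $c$ share a subset of their first
$\tilde O_c+1$ terms, and their other terms are independent. By
Lemma~\ref{lem:ideal}(a), both maximisers equal $c$ with probability at most
$p_c(\tilde O_1+1,\dots,\tilde O_b+1)$. Hence
\[
\Prob(O(v)\ge j)\le\E\Psi_j(\tilde O)+\eta_0
\le\E\Psi_j\big(O(c_1),\dots,O(c_b)\big)+2\eta_0 .
\]
The maximiser of $X$ is uniformly distributed, which gives the second assertion.
\end{proof}

We show that $O(v)$ is stochastically at most $\mu$ whenever $|v|\le L$, working upwards
from level $L$. If $|v|=L$, the moves at $v$ in the two copies are independent. By
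Claim~\ref{cl:step},
\[
\Prob(O(v)\ge1)\le1/b+\eta\le\tfrac34\le\mu(\infty),
\]
as required. Suppose $|v|<L$. The variables $O(c_1),\dots,O(c_b)$ depend on disjoint sets
of edges, so they are independent. By induction, each is stochastically at most $\mu$.
Since $\Psi_j$ is monotone, Claim~\ref{cl:step} and Lemma~\ref{lem:trap} give
$\Prob(O(v)\ge j)\le\mu([j,\infty])$ for $j\le J$. For $j>J$ this follows from the case
$j=J$, because $\mu([J,\infty])=\mu(\infty)$.

Thus the two moves at the root differ with probability at least $\mu(0)$, whatever the
value of $L$. Let $M^c_L$ be the conditional probability that $\tau$ moves from the root to
$c$, given the payoffs down to level $L$. The two moves differ with probability
\[
\sum_c\E\big[M_L^c(1-M_L^c)\big].
\]
By martingale convergence, $M_L^c$ tends to an indicator variable as $L\to\infty$. So this
sum tends to $0$, a contradiction.
\end{proof}

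For general rules, ``some node'' cannot be strengthened to ``most nodes''. Let every player
use the next multiple of $k$ as her horizon. All plans are then carried out up to that
horizon, and a mover $h$ levels above it has regret at most $2\E R_h$. The regret averaged
over levels is $O(1/k)$. So a shared deadline confines the irrationality to the last few
moves before each deadline. A horizon that recedes with every move spreads it over all of
them.

\subsection{{\sc Two Players.}}\ \\
The obstruction does not require a large population.

\begin{theorem}\label{thm:two}
Let $\nu$ be uniform on $[0,1]$, let $b$ be sufficiently large, and let $\delta=b^{-1/2}$.
There is an $\varepsilon>0$ such that, for every $n\ge2$, every forward-looking rule has
regret at least $\varepsilon$ at some node.
\end{theorem}
\begin{proof}
Repeat the previous proof with $m=2$ and $\beta=b^{-2}$, omitting the auxiliary payoffs.
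Thus $X_c$ and $X'_c$ are now two-term scores $\xi_1+\delta\xi_2$. All asymptotics are as
$b\to\infty$.

The \emph{deficit} $1+\delta-X_c$ is at most $t$ with probability $t^2/(2\delta)$, for
$t\le\delta$. For $t=x\sqrt2\,b^{-3/4}$ with $x$ fixed, this probability is $x^2/b$. So the
$b$ deficits, in units of $\sqrt2\,b^{-3/4}$, converge to a Poisson process of intensity
$2x\,dx$. The omitted part of a score is at most $\delta^2/(1-\delta)=O(1/b)$. Therefore it
changes the maximiser with probability $o(1)$. As in Claim~\ref{cl:step}, with probability
$1-o(1)$ we have $\tilde\tau=\tau$ below $v$, and the moves at $v$ are the maximisers of
$X$ and $X'$.

We prove that $\Prob(O(v)\ge1)\le\frac12$ for $|v|\le L$. At level $L$ this probability is
at most $1/b+o(1)$. For the induction step, note that the scores of a child $c$ can share
their second term only if $\tilde O_c\ge1$. The monotonicity in Lemma~\ref{lem:ideal}(a)
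holds for two-term scores, with the same proof. So, up to an error $o(1)$, it suffices to
bound the probability that the maximisers agree in the following experiment. Independently,
each child shares both terms with probability $\frac12$, and otherwise shares only the
first.

A child of the second kind has both deficits at most $t$ with probability at most
$t(t/\delta)^2$. For $t=O(b^{-3/4})$ this is $O(b^{-5/4})=o(1/b)$. Hence the rescaled
deficits converge to three independent Poisson processes, each of intensity $x\,dx$. They
come from the children of the first kind, from the other children in $\omega$, and from the
other children in $\omega'$. In the limit, the maximisers agree exactly when the smallest
point belongs to the first process. This has probability $\frac13$.

So $\Prob(O(v)\ge1)\le\frac13+o(1)\le\frac12$, uniformly in $L$, $n$ and $\tau$. The moves
at the root then differ with probability at least $\frac12$ for every $L$, which gives the
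same contradiction as before.
\end{proof}

\section{The Social Value of Foresight}\label{sec:social}

Finally, we show that the same threshold governs social value. In this section $\nu$ is the
standard normal law and $n\ge k$. The searches are finite, so we also allow $\delta=1$. Let
$M_b$ be the expected maximum of $b$ independent standard normals, and let
$N_h^2=\sum_{j=1}^h\delta^{2(j-1)}$.

\subsection{{\sc Plans that are Carried Out.}}\ \\
Fix a child $c$ of the root. For $1\le j\le k$, let $q_j$ be the probability that
$k$-lookahead play from $c$ follows $P_k(c)$ for $j-1$ edges. In particular, $q_1=1$.

\begin{lemma}\label{lem:W}
For every $t\ge k$, the expected social value of the $t$th move under $k$-lookahead is
\[
W_k=\frac{M_b}{N_k}\sum_{j=1}^k\delta^{j-1}q_j .
\]
This does not depend on $t$ or on $n\ge k$.
\end{lemma}
\begin{proof}
For each integer $s>-n$, let $\Xi_s$ consist of the payoffs of player $s\bmod n$ on the
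edges that end at levels $s+1,\dots,s+n$. These families partition the payoffs. Since
$k\le n$, a decision $D_H(v)$ with $H\le|v|+k$ uses $\Xi_{|v|}$ for its scores, and uses
$(\Xi_r)_{r>|v|}$ for the plans of the children. In particular, the joint law of all such
decisions does not depend on $n$.

Given $(\Xi_r)_{r>s}$, the $b$ scores at a node of level $s$ are independent normals with
variance $N_k^2$. So the move there is uniform. Integrate out $\Xi_0,\dots,\Xi_{s-1}$ in
turn. We find that the play reaches a given node $v$ of level $s$ with conditional
probability $b^{-s}$, given $(\Xi_r)_{r\ge s}$. Thus reaching $v$ does not bias these
families.

The $t$th edge carries one payoff from each $\Xi_{t-j}$, for $1\le j\le n$. If $t-j<0$,
this payoff is independent of the play and has mean zero. Otherwise put $s=t-j$. Condition
on reaching $v$ at level $s$, and on $(\Xi_r)_{r>s}$. This fixes both the plan and the
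actual continuation from each child $c$ of $v$.

Consider the mover's payoff on the $j$th edge of the actual path from $v$ through $c$. If
that edge is on the planned path, the payoff has conditional mean $\delta^{j-1}Y_c/N_k^2$
given the scores $Y_1,\dots,Y_b$. If not, it is independent of the scores. The first case
has probability $q_j$ for $j\le k$, and is impossible for $j>k$. Also,
$\E[Y_c\mathbf 1\{c\text{ is chosen}\}]=M_bN_k/b$. Summing over $c$ and $j$ gives the
formula.
\end{proof}

Myopic play gives $W_1=M_b$. For a second benchmark, stop the game after $k\le n$ moves and
solve it exactly. Every plan is then carried out. By the same calculation, the mover $h$
levels from the end contributes $(M_b/N_h)\sum_{j\le h}\delta^{j-1}$. So, for $\delta<1$,
the average social value per move under backward induction tends, as $k\to\infty$, to
\[
W^*=M_b\sqrt{\frac{1+\delta}{1-\delta}} .
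\]

\subsection{{\sc Patient Players.}}\ \\
When $\delta$ is close to $1$, plans are abandoned after a few moves.

\begin{lemma}\label{lem:patient}
There are $\delta_1<1$ and $a>0$, depending only on $b$, such that $q_j\le(1-a)^{j-1}$
whenever $\delta_1\le\delta\le1$ and $j\le k$.
\end{lemma}
\begin{proof}
Let $(X_c,X'_c)$ be independent pairs of standard normals with correlations $\rho_c\ge0$.
We first show that, for some $a_0=a_0(b)>0$,
\begin{equation}\label{eq:gauss}
\Prob(X\text{ and }X'\text{ are both maximised at }1)\le\frac{1-a_0\sqrt{1-\rho_2}}{b}.
\end{equation}
By the argument of Lemma~\ref{lem:ideal}(a), we may assume that $\rho_c=1$ for $c\ne2$.
Write $X_2'=\rho_2X_2+\sqrt{1-\rho_2^2}\,Z$ with $Z$ an independent standard normal.
Consider the event that $X_2\in[-1,0]$, $Z\ge1$, $X_2<X_1<X_2+\sqrt{1-\rho_2}$, and
$X_c<-1$ for $c\ge3$. Its probability is $\Omega(\sqrt{1-\rho_2})$. On it, $X$ is maximised
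at $1$ and $X'$ is not. This proves \eqref{eq:gauss}.

Fix an integer $\ell\ge2$, to be chosen below, and set $\delta_1=1-1/\ell$. Take a node $w$
and horizons with $|w|<H<H'\le|w|+k$. Suppose that the two plans of a child of $w$ have
$j-1<\ell$ edges in common. Then $j\le H-|w|$, so the two scores of that child have
correlation
\[
\rho=\frac{N_j^2}{N_{H-|w|}N_{H'-|w|}}\le\frac{N_j}{N_{j+1}} .
\]
Consequently $1-\rho\ge\delta^{2j}/(2N_{j+1}^2)\ge1/(64\ell)$. Call the child \emph{loose}
for $(H,H')$ if its two plans have fewer than $\ell$ edges in common with probability at
least $\frac12$.

Now take a descending path $w_0,\dots,w_r$. For each $t<r$, take horizons with
$|w_t|<H_t<H'_t\le|w_t|+k$, and suppose that a sibling of $w_{t+1}$ is loose for
$(H_t,H_t')$. We claim that
\begin{equation}\label{eq:chain}
\Prob\big(D_{H_t}(w_t)=D_{H'_t}(w_t)=w_{t+1}\text{ for all }t<r\big)
\le\Big(\frac{1-a}{b}\Big)^r,\qquad a=\frac{a_0}{16\sqrt\ell}.
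\end{equation}
To see this, integrate out $\Xi_{|w_0|}$, which affects only the condition with $t=0$, and
apply \eqref{eq:gauss} to the normalised scores. The resulting bound depends only on the
subtree of the sibling of $w_1$. It is therefore independent of the remaining conditions,
and its mean is at most $(1-a)/b$. Continue down the path.

Choose $\ell$ so that $(1-a)^\ell\le\frac12$. This is possible since $a$ has order
$\ell^{-1/2}$. Then every node $u$ is loose for all horizons with $|u|\le H<H'\le|u|+k$, by
induction on $H-|u|$. Indeed, this is trivial if $H-|u|<\ell$. Otherwise, sum
\eqref{eq:chain} over the $b^\ell$ paths of length $\ell$ from $u$.

Finally, apply \eqref{eq:chain} to the $b^{j-1}$ paths of length $j-1$ from a child of the
root, with $H_t=k$ and $H'_t=|w_t|+k$. Summing gives the lemma.
\end{proof}

\begin{theorem}\label{thm:social}
Let the payoffs be standard normal, let $n\ge k$, and let $\delta_c(b)$ be as in
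Section~\ref{sec:gauss}.
\begin{enumerate}
\item[(a)] If $\delta<\delta_c(b)$, then $\lim_{k\to\infty}W_k=W^*>W_1$.
\item[(b)] If $\delta_c(b)<\delta<1$, then $\limsup_{k\to\infty}W_k<W^*$.
\item[(c)] If $\delta_1(b)\le\delta\le1$, then for every $k$,
\[
\frac{W_k}{W_1}=\Theta\Big(\max\Big\{\frac1{\sqrt k},\sqrt{1-\delta}\Big\}\Big),
\]
with constants that depend only on $b$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:W}, we may take $n=k$. For $\delta<1$ we have
$N_k\to(1-\delta^2)^{-1/2}$. So $\limsup W_k\le W^*$, and $W_k\to W^*$ along a sequence of
depths if and only if every $q_j$ tends to $1$ along that sequence.

In case (a), every $q_j$ tends to $1$ by \eqref{eq:F}. In case (b), suppose that every
$q_j$ tends to $1$ along some sequence. Since $\Prob(\mathcal F_j^c)\le b(1-q_j)$, the
bound \eqref{eq:regret} shows that the regret tends to $0$ along it. This contradicts
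Theorem~\ref{thm:above}.

In case (c), Lemmas~\ref{lem:W} and \ref{lem:patient} give
$1/N_k\le W_k/W_1\le1/(aN_k)$. It remains to note that $N_k^2$ has order
$\min\{k,1/(1-\delta)\}$.
\end{proof}

So, for patient players, backward induction and deep lookahead move in opposite directions.
The first multiplies the myopic social value by a factor of order $(1-\delta)^{-1/2}$. The
second divides it by a factor of the same order.

\end{document}
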